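\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{An elementary analysis of trace norm regularization\\ for tasks with few samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression tasks whose parameters share a low-dimensional subspace can be learned together from fewer samples per task than there are features. Boursier, Konobeev and Flammarion (2022) proved such a guarantee for trace norm regularization, using coverings of low-rank matrices and concentration of heavy-tailed sums. We give a short, self-contained proof of their theorem. It bounds the measurements from below in $\ell_1$ norm, then multiplies each column of the error matrix by its own length. One elementary estimate on operator norms controls both the design and the noise. The resulting bound is also sharper: it removes a logarithm, as well as a dimension factor that those authors conjectured to be superfluous.
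\end{abstract}

\section{Introduction}

A linear regression with $d$ features is underdetermined when it has only $m<d$ observations. The situation changes if $T$ such regressions are given and their parameters span a subspace of dimension $r\ll d$, since each task then carries information on the others. Penalizing the trace norm of the parameter matrix exploits this structure through a convex program.

\medskip

\citet{bkf} bounded the error of this estimator for every value of $m$. The obstacle is that the empirical loss of each task is flat along at least $d-m$ directions. They overcome it with a chain of covering and approximation arguments, and treat the label noise with a separate concentration theorem. This paper asks: \textit{how little is needed to prove that the estimator works?}

\paragraph{Contributions.} We prove the following result, which implies the main theorem of \citet{bkf} with the same estimator, assumptions and form of regularization parameter.

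\begin{thm}[informal]
With probability at least $1-(2T+2)e^{-d}$, trace norm regularization estimates a matrix $M^*\in\R^{d\times T}$ of rank $r$ with bounded columns, under label noise of level $\sigma$, with error
\[
\|\hat M-M^*\|_F=\mathcal O\left(\sigma\sqrt{r\,\frac{d^2/m+d+T}{m}}+\sqrt{r\,\frac{d+T}{m}}\right).
\]
The second term is absent once $m$ exceeds a constant multiple of $d$.
\end{thm}

The idea is to postpone taking squares. We first compare the sum of the absolute values of the measurements of a matrix $\Theta$ with the sum of its column norms. The error in this comparison is a multiple of the trace norm $\|\Theta\|_*$. All three quantities are homogeneous of degree one, so a single supremum has to be bounded. Now take for $\Theta$ the estimation error $\Delta$, with each column multiplied by its own norm. The column norms of $\Theta$ add up to $\|\Delta\|_F^2$, and the Cauchy--Schwarz inequality gives the curvature of the squared loss.

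Beyond basic inequalities and properties of matrix norms, the proof uses one outside fact: the unit sphere of $\R^d$ has a $\frac12$-net with at most $5^d$ points.

\section{Model}\label{sec:model}

\paragraph{Notations.} We write $M^{(t)}$ for column $t$ of a matrix $M$, and $\|M\|_F$, $\|M\|_*$, $\|M\|_\op$ for its Frobenius, trace and operator norms. Vectors carry the Euclidean norm, and $\|M\|_{2,\infty}=\max_t\|M^{(t)}\|$. The indices $i$ and $t$ range over $\{1,\dots,m\}$ and $\{1,\dots,T\}$. A random vector or scalar $x$ is \emph{$a$-sub-Gaussian} if $\E e^{\langle u,x\rangle}\le e^{a^2\|u\|^2/2}$ for all $u$.

\paragraph{Model.} The setting is that of \citet{bkf}. An unknown matrix $M^*\in\R^{d\times T}$ of rank $r$ is observed through the pairs $(x_i^t,y_i^t)\in\R^d\times\R$, where
\[
y_i^t=\langle x_i^t,M^{*(t)}\rangle+\eps_i^t .
\]

\begin{assumption}[Random design]\label{ass:design}
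All the $x_i^t$ and $\eps_i^t$ are mutually independent and centered. Each $x_i^t$ is $K$-sub-Gaussian with covariance $I_d$, and each $\eps_i^t$ is $\sigma$-sub-Gaussian, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Task diversity]\label{ass:div}
The matrix $M^*$ belongs to $\cW=\{M\in\R^{d\times T}:\|M\|_{2,\infty}^2\le C\}$.
\end{assumption}

Both assumptions are in force throughout. \citet{bkf} take $K=1$. We keep track of $K$ so as to cover the other usual definitions of sub-Gaussianity, which differ by universal factors.

\section{Related work}

Table~\ref{tab} compares our argument with the original one. The analysis of trace norm regularization by \citet{rt} rests on a restricted isometry, which requires $m\ge d$ in this model. \citet{bkf} replace it by restricted strong convexity. Building on \citet{tjj}, they combine Bernstein's inequality, a net of low-rank matrices \citep{cp} and an upper bound on the design operator. They then approximate the possible errors by matrices of rank about $rd/m$, which costs a factor $d/m$ in the squared error. They conjecture that this factor can be avoided. For the noise, they invoke a heavy-tail inequality of \citet{bmp}.

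\medskip

\citet{hb} treat trace regression with i.i.d.\ measurement matrices, following \citet{klopp} and the peeling approach of \citet{nw}. Their framework includes a multi-task model with Gaussian features in which each sample is assigned to a random task. For that model they already obtain a near-optimal rate, with curvature controlled by the largest task norm. This is the closest antecedent of our Lemma~\ref{lem:rsc}. Their route truncates the squared measurements and applies Massart's concentration inequality on a sequence of shells. Our argument needs no truncation, no peeling and no concentration theorem for suprema.

\medskip

\citet{em} consider general convex losses. Their trace norm guarantee requires $m\gg\sqrt{rd}$, like that of \citet{bkf}, and they suggest that this is the price of the convex relaxation. \citet{lsjr} analyze column-wise measurements with a different tensor norm. The abstract of \citet{liu} announces a rate $\sigma\sqrt{(r+rd/T)/m}$ without isotropy or task diversity. We have not examined its proof, but it must involve other hypotheses or another error criterion: if the features are allowed to lie in a hyperplane, then $M^*$ is not identifiable.

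\medskip

Most of our ingredients are classical. Symmetrization and contraction are found in \citet{lt}. They were applied to sums of absolute values of measurements by \citet{pv}, and to multi-task learning with Lipschitz losses by \citet{pm}. Bounding a quadratic process from below through a first-order one is the principle of the small-ball method \citep{mendelson,tropp}. Nets and Gaussian linearization of squares are textbook tools \citep{vershynin}. The deterministic step is the decomposability argument of \citet{nrwy}, also used by \citet{bkf}. The step that we have not found in earlier work is the column rescaling in Appendix~\ref{app:rsc}.

\begin{table}[t]
\centering\small
\setlength{\extrarowheight}{4pt}
\begin{tabular}{|>{\raggedright\arraybackslash}p{2.7cm}|>{\raggedright\arraybackslash}p{6cm}|>{\raggedright\arraybackslash}p{5.6cm}|}
\hline
 & \textbf{\citet{bkf}} & \textbf{This paper}\\[3pt]\hline
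Curvature & Bernstein's inequality, net of low-rank matrices, norm of the design operator, low-rank approximation of a cone & $\ell_1$ lower bound from Lemma~\ref{lem:op}, then column rescaling\\[3pt]\hline
Noise & Net of the sphere, Bernstein's inequality, heavy-tail concentration & Lemma~\ref{lem:op}, conditionally on the noise\\[3pt]\hline
Noise-free part of the squared error & $Cr\frac{d+T}{m}\cdot\frac dm\ln\frac{dT}{m}$ & $Cr\frac{d+T}{m}$, and $0$ if $m\gg d$\\[3pt]\hline
\end{tabular}
\caption{\label{tab}The two proofs and the bounds they give, up to constants.}
\end{table}

\section{Bound on the estimation error}

Let $\hat M$ be any solution of
\begin{equation}\label{eq:est}
\hat M\in\argmin_{M\in\cW}\ \frac1{mT}\sum_{i,t}\big(y_i^t-\langle x_i^t,M^{(t)}\rangle\big)^2+\lambda\|M\|_* .
\end{equation}
We give explicit constants to make checking easy, without optimizing them. Set
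\[
\tau_0=\frac{52K\sigma}{mT}\sqrt{m(d+T)+d^2}
\qquad\text{and}\qquad
\kappa=10^5K^6 .
\]

\begin{thm}\label{thm:main}
For all $d,m,T\ge1$ and $\lambda\ge4\tau_0$, with probability at least $1-(2T+2)e^{-d}$,
\begin{equation}\label{eq:main}
\|\hat M-M^*\|_F\le 100K^4\lambda T\sqrt r+1200K^3\sqrt{Cr\,\frac{d+T}{m}}\;\mathbf 1\{m<\kappa d\}.
\end{equation}
\end{thm}

The main theorem of \citet{bkf} follows. In its statement, the logarithm is read as $0$ if $m>dT$.

\begin{coro}[\citealp{bkf}]\label{cor:bkf}
Let $K$ and $\gamma>0$ be universal constants and suppose that $T\ge\gamma d$. There are universal constants $c,c_0,c_1,c_2>0$ such that the choice $\lambda=4\tau$, $\tau=\frac{c_2\sigma}{\sqrt T}\sqrt{\frac{T+d^2/m}{mT}}$, gives
\begin{equation}\label{eq:bkf}
\|\hat M-M^*\|_F\le c\,\sigma\sqrt{r\,\frac{d^2/m+T}{m}}+c\sqrt{Crd\,\frac{d+T}{m^2}\ln\frac{dT}{m}}
\end{equation}
with probability at least $1-(2T+c_0)e^{-c_1d}-2e^{-c_1r(d+T)}$.
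\end{coro}

The difference between the two bounds matters when data are scarce. Take $\lambda=4\tau_0$, constant $K$ and $T\ge\max(d,d^2/m)$. Then \eqref{eq:main} bounds the average squared error $\|\hat M-M^*\|_F^2/T$ by $\mathcal O((\sigma^2+C)r/m)$. For fixed $\sigma$ and $C$, this is small as soon as $m\gg r$, whereas \eqref{eq:bkf} requires $m\gg\sqrt{rd}$.

\medskip

The next two subsections state the properties of the design and of the noise from which Section~\ref{sec:proof} derives both results.

\subsection{Restricted strong convexity}

Let $\cL(\Delta)$ be the $m\times T$ matrix with entries $\langle x_i^t,\Delta^{(t)}\rangle/\sqrt{mT}$.

\begin{lemm}[Restricted strong convexity]\label{lem:rsc}
Let $\rho=104K^3\sqrt{(d+T)/m}\;\mathbf 1\{m<\kappa d\}$. With probability at least $1-Te^{-d}$,
\[
\|\Delta\|_F^2\le32K^4\,T\,\|\cL(\Delta)\|_F^2+\rho\,\|\Delta\|_{2,\infty}\|\Delta\|_*
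\qquad\text{for all }\Delta\in\R^{d\times T}.
\]
\end{lemm}

The inequality holds on the whole space, and the rank plays no role in its proof, which is given in Appendix~\ref{app:rsc}. The case $m\ge\kappa d$ comes from applying the same argument to one task at a time.

\subsection{Effective noise level}

Let $N\in\R^{d\times T}$ have columns $N^{(t)}=\sum_i\eps_i^tx_i^t$.

\begin{lemm}[Effective noise level]\label{lem:noise}
With probability at least $1-(T+2)e^{-d}$, we have $\|N\|_\op\le mT\tau_0$.
\end{lemm}

The products $\eps_i^tx_i^t$ need not be sub-Gaussian, but they become so once the noise is fixed. The proof in Appendix~\ref{app:noise} therefore involves no heavy-tailed sum.

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:bkf}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the intersection of the events of Lemmas~\ref{lem:rsc} and~\ref{lem:noise}, and put $\Delta=\hat M-M^*$. Let $P$ and $Q$ be the orthogonal projections on the column and row spaces of $M^*$. Split $\Delta=\Delta_1+\Delta_2$, where
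\[
\Delta_1=P\Delta+(I-P)\Delta Q,\qquad \Delta_2=(I-P)\Delta(I-Q).
\]
The two parts are orthogonal and $\Delta_1$ has rank at most $2r$, so $\|\Delta_1\|_*\le\sqrt{2r}\|\Delta\|_F$. The column and row spaces of $\Delta_2$ are orthogonal to those of $M^*$, so $\|M^*+\Delta_2\|_*=\|M^*\|_*+\|\Delta_2\|_*$. Two triangle inequalities then give
\[
\|\hat M\|_*\ge\|M^*\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*\ge\|M^*\|_*+\|\Delta\|_*-2\sqrt{2r}\|\Delta\|_F .
\]
Since $M^*$ is feasible in \eqref{eq:est}, comparing the objective at $\hat M$ and at $M^*$ yields
\[
\|\cL(\Delta)\|_F^2\le\frac2{mT}\langle N,\Delta\rangle+\lambda\big(\|M^*\|_*-\|\hat M\|_*\big).
\]
By Lemma~\ref{lem:noise}, the first term on the right is at most $2\tau_0\|\Delta\|_*\le\frac\lambda2\|\Delta\|_*$. Hence
\[
\|\cL(\Delta)\|_F^2+\frac\lambda2\|\Delta\|_*\le2\lambda\sqrt{2r}\,\|\Delta\|_F .
\]
This bounds both $\|\cL(\Delta)\|_F^2$ and $\|\Delta\|_*$. Also $\|\Delta\|_{2,\infty}\le2\sqrt C$, because $\hat M,M^*\in\cW$. Substituting the three bounds in Lemma~\ref{lem:rsc}, we get
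\[
\|\Delta\|_F^2\le\big(64K^4\lambda T+8\rho\sqrt C\big)\sqrt{2r}\,\|\Delta\|_F ,
\]
which implies \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bkf}]
Take $c_0=2$, $c_1=\min\{1,\gamma/(e\kappa)\}$ and $c_2=52K\sqrt{1+1/\gamma}$. If $T<e\kappa$, then $c_1d\le1$ and the stated probability is negative. So suppose that $T\ge e\kappa$. As $d\le T/\gamma$, we have $\tau\ge\tau_0$, and Theorem~\ref{thm:main} applies with at least the required probability. The first term of \eqref{eq:main} equals $400K^4c_2\,\sigma\sqrt{r(d^2/m+T)/m}$. The second vanishes unless $m<\kappa d$. In that case $1\le\kappa\frac dm\ln\frac{dT}m$, so it is at most the second term of \eqref{eq:bkf} when $c\ge1200K^3\sqrt\kappa$.
\end{proof}

\section{Conclusion}

The guarantee for trace norm regularization with few samples per task follows from an operator norm estimate, an $\ell_1$ lower bound and a rescaling of the columns. The same proof removes the factor $\sqrt{d/m}$ from the noise-free term, as \citet{bkf} expected. It leaves the quantity $d^2/m$ in the noise term unchanged. It also does not address their question of whether the estimated subspace is consistent when $m$ is fixed and $T$ grows.

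\appendix
\section{Proofs}

Lemmas~\ref{lem:rsc} and~\ref{lem:noise} both rest on the operator norm estimate of Lemma~\ref{lem:op}, which is proved independently in Appendix~\ref{app:aux}.

\subsection{Proof of Lemma~\ref{lem:rsc}}\label{app:rsc}

We start with the $\ell_1$ lower bound.

\begin{lemm}\label{lem:l1}
With probability at least $1-e^{-d}$, every $\Theta\in\R^{d\times T}$ satisfies
\[
\sum_t\|\Theta^{(t)}\|\le\frac{4K^2}{m}\sum_{i,t}|\langle x_i^t,\Theta^{(t)}\rangle|+52K^3\sqrt{\frac{d+T}{m}}\,\|\Theta\|_* .
\]
\end{lemm}

\begin{proof}
For $j=(i,t)$, write $z_j=z_j(\Theta)=\langle x_i^t,\Theta^{(t)}\rangle$. All suprema below are over $\|\Theta\|_*\le1$. Define
\[
Z=\sup\sum_j\big(\E|z_j|-|z_j|\big)
\qquad\text{and}\qquad
\Phi(s)=\exp\Big(\frac{\max(s,0)^2}{64K^2m}\Big).
\]
The function $\Phi$ is convex and nondecreasing. Let the $z_j'$ be built from an independent copy of the features, and let the $\xi_j$ be independent uniform signs. Jensen's inequality, the exchangeability of $z_j$ and $z_j'$, and convexity give in turn
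\begin{align*}
\E\Phi(Z)\le\E\Phi\Big(\sup\sum_j(|z_j'|-|z_j|)\Big)
&=\E\Phi\Big(\sup\sum_j\xi_j(|z_j'|-|z_j|)\Big)\\
&\le\E\Phi\Big(2\sup\sum_j\xi_j|z_j|\Big).
\end{align*}

We remove the absolute values one at a time. Condition on everything except $\xi_j$, let $h(\Theta)$ be the sum of the other terms, and put $F(f)=\Phi(2\sup(h+f))$. Monotonicity gives
\[
F(|z_j|)=\max\{F(z_j),F(-z_j)\},\qquad F(-|z_j|)\le\min\{F(z_j),F(-z_j)\}.
\]
Adding these shows that replacing $\xi_j|z_j|$ by $\xi_jz_j$ does not decrease the expectation. After all replacements, the supremum is $\sup\langle G,\Theta\rangle=\|G\|_\op$, where $G^{(t)}=\sum_i\xi_{(i,t)}x_i^t$. These columns are independent and $K\sqrt m$-sub-Gaussian, so Lemma~\ref{lem:op} yields
\[
\E\Phi(Z)\le\E\Phi(2\|G\|_\op)\le5^de^{T/2}.
\]
Since $13^2/64>1+\ln5$, Markov's inequality shows that $Z\le13K\sqrt{m(d+T)}$ with probability at least $1-e^{-d}$.

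It remains to bound the means. For a unit vector $u$, the variable $z=\langle x_i^t,u\rangle$ has tails $\mathbb P(|z|>s)\le2e^{-s^2/(2K^2)}$, whence $\E z^4\le16K^4$. H\"older's inequality gives $1=(\E z^2)^3\le(\E|z|)^2\,\E z^4$, so $\E|z|\ge1/(4K^2)$. By homogeneity, every $\Theta$ therefore satisfies
\[
\frac m{4K^2}\sum_t\|\Theta^{(t)}\|\le\sum_j\E|z_j|\le\sum_j|z_j|+Z\,\|\Theta\|_* .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rsc}]
Work on the event of Lemma~\ref{lem:l1}. Given any $\Delta$, choose
\[
\Theta=\Delta D,\qquad D=\mathrm{diag}\big(\|\Delta^{(1)}\|,\dots,\|\Delta^{(T)}\|\big).
\]
Then $\sum_t\|\Theta^{(t)}\|=\|\Delta\|_F^2$ and $\|\Theta\|_*\le\|D\|_\op\|\Delta\|_*=\|\Delta\|_{2,\infty}\|\Delta\|_*$. By Cauchy--Schwarz,
\[
\frac{4K^2}m\sum_{i,t}\|\Delta^{(t)}\|\,|\langle x_i^t,\Delta^{(t)}\rangle|
\le4K^2\sqrt T\,\|\Delta\|_F\|\cL(\Delta)\|_F
\le\frac12\|\Delta\|_F^2+8K^4T\|\cL(\Delta)\|_F^2 .
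\]
So with probability at least $1-e^{-d}$, for all $\Delta$,
\begin{equation}\label{eq:rsc}
\|\Delta\|_F^2\le16K^4T\|\cL(\Delta)\|_F^2+104K^3\sqrt{\frac{d+T}m}\,\|\Delta\|_{2,\infty}\|\Delta\|_* .
\end{equation}
This proves the lemma when $m<\kappa d$.

If $m\ge\kappa d$, apply \eqref{eq:rsc} to each task separately, that is, with $T=1$. The three matrix norms coincide for a single column, and $104K^3\sqrt{(d+1)/m}\le\frac12$. Thus, with probability at least $1-Te^{-d}$,
\[
\|u\|^2\le\frac{32K^4}m\sum_i\langle x_i^t,u\rangle^2\qquad\text{for all $t$ and all }u\in\R^d .
\]
Take $u=\Delta^{(t)}$ and sum over $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Apply Lemma~\ref{lem:op} to each of the $T$ row vectors $\eps^t=(\eps_1^t,\dots,\eps_m^t)$, and to their concatenation. With probability at least $1-(T+1)e^{-d}$,
\[
\max_t\|\eps^t\|^2\le8\sigma^2(m+6d)
\qquad\text{and}\qquad
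\sum_t\|\eps^t\|^2\le8\sigma^2(mT+6d).
\]
Condition on noise values that satisfy these bounds. The columns $N^{(t)}$ are then independent and $K\|\eps^t\|$-sub-Gaussian. By Lemma~\ref{lem:op} again, with conditional probability at least $1-e^{-d}$,
\[
\|N\|_\op^2\le64K^2\sigma^2(mT+6d)+384K^2\sigma^2d(m+6d)\le52^2K^2\sigma^2\big(m(d+T)+d^2\big).
\]
The right-hand side is $(mT\tau_0)^2$. \qed

\subsection{Auxiliary lemma}\label{app:aux}

\begin{lemm}\label{lem:op}
Let $A$ be a random matrix with at most $d$ rows and with independent columns, column $k$ being $a_k$-sub-Gaussian. Let $a>0$ satisfy $a\ge\max_ka_k$. Then
\[
\E\exp\Big(\frac{\|A\|_\op^2}{16a^2}\Big)\le5^d\exp\Big(\frac{\sum_ka_k^2}{2a^2}\Big).
\]
In particular, $\|A\|_\op^2\le8\sum_ka_k^2+48\,d\,a^2$ with probability at least $1-e^{-d}$.
\end{lemm}

\begin{proof}
Fix a unit vector $u$, put $z=\langle u,A^{(k)}\rangle$, and let $g$ be an independent standard Gaussian variable. Integrating $e^{gz/(\sqrt2a)}$ in the two possible orders gives
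\[
\E e^{z^2/(4a^2)}=\E e^{gz/(\sqrt2a)}\le\E e^{g^2a_k^2/(4a^2)}=\Big(1-\frac{a_k^2}{2a^2}\Big)^{-1/2}\le e^{a_k^2/(2a^2)},
\]
where the last step uses $-\ln(1-v)\le2v$ on $[0,\frac12]$. By independence of the columns,
\[
\E e^{\|A^\top u\|^2/(4a^2)}\le e^{\sum_ka_k^2/(2a^2)}.
\]
The unit sphere has a $\frac12$-net $\mathcal N$ with at most $5^d$ points \citep[Corollary~4.2.13]{vershynin}, and the triangle inequality gives $\|A\|_\op\le2\max_{u\in\mathcal N}\|A^\top u\|$. Summing the last display over $u\in\mathcal N$ proves the first claim. The second follows from Markov's inequality, since $5^de^{-3d}\le e^{-d}$.
\end{proof}

\end{document}
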